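# On Trading Memory for Training Time in Reversible Bootstrap Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrap search extends a local search procedure by storing solved random problems as subgoals. We determine, up to logarithmic factors, how much extra training a limit on its memory can cost. The local search must be reversible; the problem space and its distribution are otherwise arbitrary. Let $k$ be the least expected value of (size $+\ n\times$ failure probability) for a set of subgoals chosen from $n$ training problems. For every $M$ between a constant times $k\log^2 n$ and $n$, we give a learner that holds at most $M$ problems and reads $O((n^2/M)\log^3 n)$ of them. Its expected failure probability exceeds by only $O(k\log n/n)$ that of a learner that reads $n$ problems and remembers everything it solves. A variant keeps $O(k\log^2 n)$ permanent subgoals and matches a probabilistic roadmap with the same loss, using at most three times as many subgoals per solution. We prove nearly matching worst-case lower bounds on both training times. We also deduce from a known bound on graph automata that, without reversibility, a learner with few bits of memory can need superpolynomial training.

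## 1 Introduction

We consider a problem solver that has a weak local search procedure, a stream of random problems, and no teacher. It improves by keeping some of the problems it has solved as *trail-markers*, to which later problems can be reduced. Chen [1995] called this framework bootstrap search and identified its central difficulty as deciding what to keep. Keeping everything trains fastest but exhausts memory, while forgetting may discard the only route to the rest of the space. His analysis concerned the utility of markers in a random digraph. He left open training time, solution quality, and other problem spaces, including those of path planning.

In this paper, we treat these three questions together for every space in which the local search is reversible. Suppose that the learner that keeps everything reaches some failure probability after $n$ problems. We show that a learner with room for $M$ problems nearly reaches it after about $n^2/M$. This holds for all $M$ from $n$ down to a polylogarithmic factor above a covering cost $k$, which charges one for each marker and $n$ for each unit of uncovered probability. The loss in failure probability is $O(k\log n/n)$. The rate $n^2/M$ cannot be improved in the worst case beyond logarithmic factors, and reversibility cannot be dropped.

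Our setting is closest to that of probabilistic roadmaps [Kavraki et al., 1996], which store all their samples, solved or not. The number of samples they need has been bounded through expansiveness or clearance [Hsu et al., 1999; Tsao et al., 2020]. Visibility roadmaps [Siméon et al., 2000] and sparse roadmap spanners [Dobson and Bekris, 2014] discard most samples, as does case deletion in case-based reasoning [Smyth and Keane, 1995]. To our knowledge, none of these methods comes with a finite-sample guarantee that compares both its size and its coverage with the best possible on an arbitrary space.

Our rate resembles the time-space tradeoffs for undirected connectivity [Broder et al., 1994], especially the $\tilde O(n^2)$ product of Kosowski [2013]. Those algorithms walk on an $n$-node graph whose adjacency lists they can revisit, and they only decide connectivity. Here the space may be infinite, a discarded problem is lost, and the output must contain the trails themselves.

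Our algorithm borrows its doubling weights from online set cover [Alon et al., 2009]. Joining a dominating node through two connectors is standard [Guha and Khuller, 1998], and polylogarithmic online algorithms for connected domination are known when the graph is given [Hamann et al., 2018; Markarian, 2018]. Our slowly increasing sampling rates are akin to the random prefixes of Blelloch et al. [2012]. What we add is a way to search a random roadmap that is never stored, with weights on problems that have not yet been seen.

## 2 Algorithm

Problems are drawn independently from a probability measure $\mu$ on a standard Borel space $X$, which contains a goal $g$. Let $R(w)$ be the set of problems that the procedure local can reduce to $w$, and let $R(U)=\bigcup_{w\in U}R(w)$. We assume that this relation is measurable and reflexive. It is *reversible* if $v\in R(w)$ exactly when $w\in R(v)$.

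A *bootstrap learner* starts by holding $g$ and reads problems one at a time. It can call local on any two problems among the current one and those it holds. It may keep the current problem only after reducing it to a held one, called its source, and it may discard problems at will. Its output is a *library*: a set $U$ of held problems whose sources lead within $U$ back to $g$. The failure probability of a set $U$ is $A(U)=1-\mu(R(U))$.

Chen's algorithm $\mathcal A(0)$ keeps every problem it solves. By induction, any bootstrap learner holds a subset of what $\mathcal A(0)$ holds on the same input, so none trains faster. His algorithm $\mathcal A(m)$ puts solved problems in a working memory of size $m$. It makes one of them permanent when it solves a problem that the permanent markers cannot.

Our algorithms are built from one operation. Given a function $\phi$ on $X$ with values in $[0,\bar\phi]$, the operation $\mathsf{draw}(\phi)$ reads a Poisson number of problems with mean $\bar\phi$ and selects each problem $x$ with probability $\phi(x)/\bar\phi$. The result is a Poisson process with intensity $\phi$ relative to $\mu$. We write "$\phi$ on $D$" for the function equal to $\phi$ on $D$ and zero elsewhere. Points are always counted with multiplicity.

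The parameters are integers $1\le m\le n$. Put $\lambda=\lceil 20\ln n\rceil$, and let $s$ be the least integer with $2^s-1\ge 8n\lambda$. The *schedule* is the list of rates
$$\frac{2n}{8\lambda}\,2^{-i},\qquad i=\lceil\log_2 n\rceil,\dots,1,0,$$
with each rate repeated $8\lambda$ times in a row. Its first rate is at most 1, and its rates sum to between $2n$ and $4n$.

```
Algorithm Bootstrap(n, m)
  U ← {g};  S ← ∅;
  repeat at most 2n times                                   (a round)
    [ repeat 2n times
        add to U draw(1 on {x ∈ R(U) : age(x) < m}); ]
    D ← R(U) \ S;  S ← R(U);                                (frontier)
    Y ← size of draw(2n on D);                              (census)
    b ← min(n, 1 + ⌊Y/m⌋);
    repeat b times                                          (a batch)
      W ← draw(2n/b on D);                                  (working markers)
      for each rate p of the schedule                       (a pass)
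        C ← draw(p on R(W) \ R(U));                         (candidates)
        Q ← draw(σ);                                        (probe)
        V ← {v ∈ C : |Q ∩ R(v)| ≤ 5λ};                      (triggers)
        add to U each v ∈ V and its source in W;
        add to U draw(2^hits(h) on {h ∈ R(V) : hits(h) < s});   (hubs)
      discard W;
```

Figure 1: Algorithm $\mathcal B$ omits the bracketed loop, and $\mathcal B^+$ performs it.

Figure 1 uses three functions.

- $\mathrm{age}(x)$ is the number of earlier bracketed draws that began with $x\in R(U)$.
- $\sigma(x)\le 2n$ is the sum of the intensities at $x$ with which $W$ was drawn in completed batches.
- $\mathrm{hits}(h)$ is the number of earlier passes in which $h\in R(V)$.

These functions, and membership in $D$ and $S$, can be evaluated from time stamps on the markers with one call of local per marker. The census and the probe are only counted and never stored. A working marker takes its source among the markers present when $D$ was computed, a candidate in $W$, and a hub in $V$. Thus every held problem has been solved.

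Each round samples the newly solved region in batches of about $m$ problems and tries to make permanent whatever they can solve. A trigger is evidence that $U$ is inadequate. Each pass with a trigger next to $h$ doubles the rate at which $h$ is accepted, which brings out rare but valuable markers. The probe estimates whether many forgotten batches have already had their chance at a candidate. Without it, a region that has no good markers would add triggers in every batch.

## 3 A Rare Marker Example

A small example shows why one success is too little evidence for keeping a marker. Take problems $x_1,\dots,x_q$, $y_1,\dots,y_q$ and $h$, where $q=\lfloor n^{1/3}\rfloor$. Join $g$ to every $x_i$, join $x_i$ to $y_i$, and join every $y_i$ to $h$, where joined problems reduce to each other. Give $h$ probability $2\ln n/n$ and spread the rest evenly over the $x_i$ and $y_i$. The library $\{g,x_1,y_1,h\}$ solves everything, and a sample of $n$ problems almost certainly supplies it.

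With probability $1-o(1)$, the first $n^{3/4}$ problems omit $h$ and contain each $x_i$ followed immediately by $y_i$. By then the permanent memory of $\mathcal A(m)$ solves every $y_i$, whatever the value of $m\ge0$. No marker other than $h$ solves two of them, so $\mathcal A(m)$ has kept at least $q$ markers.

In $\mathcal B$, each pass that has some $y_i$ as a trigger doubles the rate at which $h$ is accepted. After $O(\log n)$ such passes, $h$ is almost certainly caught. The slow schedule keeps these passes from producing many triggers. Theorem 2 below shows that $O(\log^2 n)$ markers are kept in all.

## 4 Theory

We now state the results, leaving their proofs to the appendix. Theorem 1 compares $\mathcal B^+$ with $\mathcal A(0)$, and Theorem 2 compares $\mathcal B$ with a roadmap. Theorem 3 shows that the bounds are nearly tight, and Theorem 4 concerns irreversible search. Throughout, $n$ exceeds an absolute constant, and implied constants do not depend on the problem space.

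Let $v_1,\dots,v_n$ be independent random problems. We use two standards of performance.

| | |
|---|---|
| $a^*(n)$ | The expected failure probability of $\mathcal A(0)$ after reading $v_1,\dots,v_n$. |
| $a_\ell(n)$ | The probability that a further random problem cannot be reduced to $g$ through at most $\ell$ of the $v_i$, taken in any order. This is the failure probability of a roadmap limited to $\ell$ subgoals per solution. |

**Definition 1** *The covering cost of the space at sample size $n$ is*
$$k=k(n)=\mathbf E\min_{K\subseteq\{v_1,\dots,v_n\}}\bigl(1+|K|+n\,A(K\cup\{g\})\bigr).$$

The set $K$ need not be connected to the goal. Any method that selects a library $U$ from $n$ training problems has $\mathbf E(|U|+nA(U))\ge k$, even if it has unlimited memory and knows the whole space. Our algorithms are not told $k$.

**Theorem 1** *There is an absolute constant $c_0$ with the following property. Suppose that local is reversible and $c_0k\log^2n\le M\le n$. Run $\mathcal B^+$ with $m=\lfloor M/20\rfloor$ for $\lceil 2n/m\rceil$ rounds, stopping early if it would hold more than $M$ problems or read more than $c_0(n^2/M)\log^3n$. Then its library satisfies*
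$$\mathbf EA(U)\le a^*(n)+O(k\log n/n).$$

Without the bracketed loop, the size of the library does not grow with the working memory, and its solutions are short.

**Theorem 2** *Suppose that local is reversible and $1\le m,\ell\le n$. Run $\mathcal B$ for $\ell$ rounds. Then every problem in $R(U)$ is solved through at most $3\ell$ subgoals, and*
$$\mathbf EA(U)\le a_\ell(n)+O(k\log n/n).$$
*With probability at least $1-1/n$, the library has $O(k\log^2n)$ markers, at most $O(m+k\log^2n)$ problems are held at any time, and the number of problems read is*
$$O\bigl((n\ell+n^2/m)\log^3n\bigr).$$

The term $n^2/m$ is the price of forgetting. The term $n\ell$ is the price of keeping only solved problems. The next theorem shows that both are necessary in the worst case, as is an additive loss of order $k/n$.

**Theorem 3** *The following hold for reversible spaces.*

*(a) There is a finite family of spaces with $k\le3$ and $a^*(n),a_2(n)\le1/n$ such that a bootstrap learner that holds at most $M\le n$ problems, and has expected failure at most $1/4$ on every member, must read $\Omega(n^2/(M\log n))$ problems.*

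*(b) For $1\le\ell\le n/(6\ln n)$, there is a space with $k\le\ell+2$ and $a_\ell(n)\le1/n$ on which every bootstrap learner with expected failure at most $1/4$ must read $n\ell/(6\ln n)$ problems.*

*(c) For $1/n\le\eta\le1/2$, there is a space with $k\le2\eta n$ on which every library of at most $n/10$ markers has $A(U)\ge a^*(n)+\eta/4$.*

Our learners store only $O(\log n)$ bits besides the name of each held problem. For such learners, Theorem 1 has no analogue with polynomial training when local is irreversible. We obtain this by a reduction to a theorem of Edmonds et al. [1999].

**Theorem 4** *Fix $0<\delta<1/4$. For every large cube $n$, there is a family of irreversible spaces, each with fewer than $n$ problems, such that:*

*(i) in each space, with probability at least $1-1/n$, the memory of $\mathcal A(0)$ after $n$ problems contains a library of at most $n^\delta$ markers that solves everything;*

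*(ii) a bootstrap learner whose whole state, including the problems it holds, fits in $n^{1/4}$ bits, and whose expected failure is at most $1/4$ on every member, must read $n^{\Omega_\delta(\log n)}$ problems.*

## 5 Application to Puzzles and Path Planning

Straight-line motion of a robot is reversible. In the 15-puzzle, as in any domain with invertible moves, a search with cost bound $c$ becomes reversible if it is tried from both ends, at cost $2c$. Theorems 1 and 2 therefore apply to both of Chen's test domains with no modeling assumption.

Suppose that $\mu(R(v))\ge F$ for every $v$. Taking for $K$ the first $\min(n,\lceil\ln n/F\rceil)$ problems gives $k\le3+\ln n/F$. With high probability, $\mathcal B$ then keeps $O(\log^3n/F)$ markers, and trying all of them costs $O(c\log^3n/F)$. Up to logarithmic factors, this is the cost $c/F$ that Chen derived for random digraphs. Narrow passages enter this bound only through $\log n$.

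Suppose instead that some offline method extracts from $n$ problems a library with expected size $u$, expected failure $\varepsilon$, and trails of at most $\ell$ subgoals. Then $k\le u+\varepsilon n$ and $a_\ell(n)\le\varepsilon$. Algorithm $\mathcal B$ attains expected failure $O((\varepsilon+u/n)\log n)$ and, with high probability, size $O((u+\varepsilon n)\log^2n)$.

Chen also observed *over-learning*, in which a stronger local search makes $\mathcal A(m)$ train more slowly. Enlarging a reversible relation can only decrease $k$, $a^*(n)$ and $a_\ell(n)$. Our guarantees on memory, training problems and failure therefore never deteriorate as local improves.

## 6 Conclusion

For reversible local search, memory and training time can be exchanged at a constant product, up to logarithmic factors, until memory nears the covering cost. This rate is optimal in the worst case. The same method gives a small library whose solutions use at most three times as many subgoals as those of a roadmap.

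Several questions remain. The covering cost is large whenever a constant fraction of the problems has no small cover, so our results do not compete with a small library that gives up on that fraction. We measure solutions in subgoals rather than moves. The logarithmic factors are probably not optimal, and we have not tested the algorithms experimentally.

## A Proofs

Lemmas 1 to 7 apply to both $\mathcal B$ and $\mathcal B^+$, with local reversible. A run has at most $2n^2$ batches and at most $n^3$ passes, and the rates of all its passes sum to at most $8n^3$. Also $s\le\lambda$.

In each pass, $C$ and $Q$ are independent given the past. In the analysis we reveal $Q$ first. Let $Z$ be the union of $R(W)$ over the completed batches. For pass $j$, with rate $p_j$ and with $U,W,Z$ as they are at its start, put
$$\phi_j=p_j\text{ on }\{v\in R(W)\setminus R(U):|Q\cap R(v)|\le5\lambda\},$$
$$\chi_j=p_j\text{ on }R(W)\setminus(Z\cup R(U)).$$
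Given the past and $Q$, the triggers form a Poisson process with intensity $\phi_j$.

A problem of $Z\setminus R(U)$ was in the support of $\chi_j$ throughout the first batch in which it belonged to $R(W)$. Hence, at any time,
$$v\in Z\setminus R(U)\quad\Longrightarrow\quad\sum_{j\text{ completed}}\chi_j(v)\ge2n.\tag{1}$$
The total intensity at $h$ of the hub draws made so far is $\omega(h)=2^{\min(\mathrm{hits}(h),s)}-1$. Call $h$ *saturated* if $\mathrm{hits}(h)\ge s$, in which case $\omega(h)\ge8n\lambda$.

Consider a sequence of counts, each Poisson or Bernoulli given the past. Let $N$ be the running sum of the counts and $I$ that of their conditional means. We call the sequence *regular* as long as
$$N\le2I+\lambda\quad\text{and}\quad I\le2N+2\lambda.$$

**Lemma 1** *Such a sequence stays regular forever with probability at least $1-2e^{-\lambda}$.*

**Proof** For $\theta=\pm1$, the process $\exp(\theta N-(e^\theta-1)I)$ is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, it reaches $e^\lambda$ with probability at most $e^{-\lambda}$. Now use $e-1\le2$ and $1-1/e\ge1/2$. ∎

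A problem $v$ is *typical* at a given time if the following sequences have all been regular so far:

1. the numbers of working markers in $R(v)$, batch by batch;
2. the numbers of hubs in $R(v)$, pass by pass;
3. for each pass, the single count $|Q\cap R(v)|$;
4. the indicators of $V\cap R(v)\ne\emptyset$, over the passes that start with $v$ unsaturated.

Let $B$ be the set of problems that ever become atypical. Lemma 1 and Fubini's theorem give
$$\mathbf E\mu(B)\le2(n^3+3)e^{-\lambda}\le n^{-16}.$$

Call a run *good* if the following hold.

- We have $\mu(B)\le n^{-6}$.
- Every trigger is typical just before it is drawn.
- The sequences counting triggers, hubs, bracketed markers, census points and problems read are regular, and so is the single count of each census, each $W$ and each $C$.

The first condition fails with probability at most $n^{-10}$. The expected number of triggers violating the second is at most $8n^3\,\mathbf E\mu(B)$. The third involves $O(n^3)$ applications of Lemma 1. So a run is good with probability at least $1-1/n$.

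**Lemma 2** *Suppose that $v$ is typical after the probe of pass $j$. Then:*

*(a) $\phi_j(v)\ge\chi_j(v)$;*

*(b) $\sum_{i\le j}\phi_i(v)\le104n\lambda$;*

*(c) if $v\notin R(U)$ at the start of the pass, then $\int_{R(v)}\omega\,d\mu\le2\lambda$ at that time.*

**Proof** Let $N$ count the working markers of completed batches that lie in $R(v)$. The sum of the corresponding means is $I=\int_{R(v)}\sigma\,d\mu$, which is also the mean of $|Q\cap R(v)|$.

If $\chi_j(v)>0$, then $v\notin Z$, so $N=0$ by reversibility. Hence $I\le2\lambda$ and $|Q\cap R(v)|\le5\lambda$. This proves (a).

If $\phi_i(v)>0$, then in that pass $|Q\cap R(v)|\le5\lambda$, so $I\le12\lambda$ and $N\le25\lambda$. Moreover $v\in R(W)$, so completing the batch increases $N$. Thus at most $25\lambda+1$ batches contribute to the sum in (b), each at most $4n$.

In (c), no hub has fallen in $R(v)$. The claim is then the regularity of sequence 2. ∎

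**Lemma 3** *In a good run, let $h\notin B$ and $\alpha_j=\int_{R(h)}\phi_j\,d\mu$. Then $\sum_j\alpha_j\le16\lambda$, where $j$ ranges over the passes that start with $h$ unsaturated.*

**Proof** These passes form an initial segment of the run, and all indices below lie in it. At most $s$ of them have a trigger in $R(h)$. By the regularity of sequence 4,
$$\sum_j(1-e^{-\alpha_j})\le2s+2\lambda\le4\lambda.\tag{2}$$
Put $\beta_j=\int_{R(h)}\chi_j\,d\mu$. Lemma 2(a) gives $\beta_j\le\alpha_j+p_j\mu(B)$, and $\sum_jp_j\mu(B)\le1$. Therefore
$$\sum_j(1-e^{-\beta_j})\le5\lambda.\tag{3}$$

Within a batch, $\beta_j/p_j$ is nonincreasing, because $W$ and $Z$ are fixed and $U$ grows. Suppose that $\beta_j>2$. Then $p_j>2$, so the batch has $8\lambda$ earlier passes of rate $p_j/2$, each with $\beta>1$. These contribute more than $8\lambda(1-1/e)>5\lambda$ to (3), a contradiction. So $\beta_j\le2$ for all $j$. Since $t\le2.4(1-e^{-t})$ on $[0,2]$, we obtain $\sum_j\beta_j\le12\lambda$.

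Integrating (1) over $R(h)$ now shows that $\mu(R(h)\cap Z\setminus R(U))\le12\lambda/(2n)$ at the start of each pass. Hence
$$\alpha_j\le\beta_j+\frac{2n}{8\lambda}\cdot\frac{12\lambda}{2n}\le3.5.$$
Since $t\le4(1-e^{-t})$ on $[0,3.5]$, the lemma follows from (2). ∎

**Lemma 4** *In a good run, $\sum_j\int\phi_j\,d\mu$ and $\sum_j\int\chi_j\,d\mu$ are $O(k\lambda)$, and at all times*
$$\mu(Z\setminus R(U))=O(k\lambda/n).\tag{4}$$

**Proof** Let $K$ attain the minimum in Definition 1, with ties broken by a fixed order on index sets. The measure $\mathbf E|K\cap\cdot\,|$ is at most $n\mu$, so it has a density $f$ with $0\le f\le n$ and $\int f\,d\mu\le k$. Put
$$J=\Bigl\{v\notin R(g):\int_{R(v)}f\,d\mu<\tfrac12\Bigr\}.$$
By Markov's inequality and reversibility, each $v\in J$ lies outside $R(K\cup\{g\})$ with probability at least $1/2$. Since $\mathbf EA(K\cup\{g\})\le k/n$, we have $\mu(J)\le2k/n$.

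We split $\sum_j\int\phi_j\,d\mu$ into three parts. The set $B$ contributes at most 1. By Lemma 2(b), the set $J\setminus B$ contributes at most $208k\lambda$.

Now let $v\notin J\cup B$ and $\phi_j(v)>0$, and let $H_j$ be the saturated set at the start of pass $j$. Lemma 2(c) gives $\mu(R(v)\cap H_j)\le1/(4n)$. Since $v\notin R(g)$ and $f\le n$, it follows that $\int_{R(v)\setminus H_j}f\,d\mu\ge1/4$. By reversibility and Fubini's theorem, these problems contribute at most
$$4\sum_j\int\phi_j(v)\int_{R(v)\setminus H_j}f(h)\,d\mu(h)\,d\mu(v)
=4\int f(h)\sum_{j:\,h\notin H_j}\int_{R(h)}\phi_j\,d\mu\;d\mu(h).$$
By Lemma 3, the right side is at most $64k\lambda+4n\cdot8n^3\mu(B)=O(k\lambda)$.

The bound for $\chi_j$ follows from Lemma 2(a), and (4) then follows from (1). ∎

**Lemma 5** *In a good run, the passes add $O(k\lambda^2)$ markers and the bracketed loops add at most $2m+\lambda$. Always $|W|\le4m+5\lambda$ and $|C|=O(k\lambda)$. The first $\ell$ rounds read $O((n\ell+n^2/m)\log^3n)$ problems.*

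**Proof** By regularity it suffices in each case to bound the conditional means.

Lemma 4 gives $O(k\lambda)$ triggers, and at most as many sources are added with them. The hub intensity in a pass is at most $\omega+1$ on $R(V)$. The triggers are typical, so by Lemma 2(c) its integral is at most $(2\lambda+1)|V|$. There are therefore $O(k\lambda^2)$ hubs. The bracketed draws have total intensity at most $m$ at every point.

The mean of $|C|$ is at most $\int\chi_j\,d\mu+p_j\mu(Z\setminus R(U))$, which is $O(k\lambda)$. The mean of $|W|$ is $2n\mu(D)/b$. This is at most 2 if $b=n$, and otherwise at most $(2Y+2\lambda)/b\le2m+2\lambda$.

The frontiers are disjoint, so the census counts sum to at most $4n+\lambda$. The first $\ell$ rounds therefore have at most $\ell+5n/m$ batches. A batch has $O(\log^2n)$ passes, and each draw reads a number of problems with mean at most $8n\lambda$. The census and the bracketed loop add mean $4n$ per round. ∎

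It remains to bound the failure probability. We do so by assembling a roadmap from the draws, including those that were discarded.

Consider a bounded number of successive Poisson draws whose bounded intensities are determined by the past. Append one last draw of intensity $2n$ on $X$. Let $\psi_t$ be the sum of the first $t$ intensities. Give each point $x$ of draw $t$ an independent *height*, uniform in $(\psi_{t-1}(x),\psi_t(x)]$. Let $\Pi$ consist of the points of height at most $2n$, together with their heights.

**Lemma 6** *$\Pi$ is a Poisson process on $X\times(0,2n]$ with mean measure $\mu\times$ Lebesgue measure.*

**Proof** Let $\Gamma_t=\{(x,z):0<z\le\min(\psi_t(x),2n)\}$, and let $\Pi_t$ be the part of $\Pi$ from the first $t$ draws. Given the past, the new points form a Poisson process on $\Gamma_t\setminus\Gamma_{t-1}$. So for measurable $u\ge0$,
$$\exp\Bigl(-\sum_{y\in\Pi_t}u(y)+\int_{\Gamma_t}(1-e^{-u})\,d\mu\,dz\Bigr)$$
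is a bounded martingale starting at 1. The final $\Gamma_t$ is all of $X\times(0,2n]$. Taking expectations shows that $\Pi$ has the Laplace functional of the stated process. ∎

A *trail* is a sequence $y_1,\dots,y_q$ of points of $\Pi$ with $y_i\in R(y_{i-1})$, where $y_0=g$ and $q\ge0$. It *solves* the problems in $R(y_q)$. Its *length* is $q$, and its *delay* is $\sum_i\lceil\mathrm{height}(y_i)\rceil$.

**Lemma 7** *The problems solved by trails of length at most $\ell$ have expected measure at least $1-a_\ell(n)-e^{-\Omega(n)}$. Those solved by trails of delay at most $2n$ have expected measure at least $1-a^*(n)-e^{-\Omega(n)}$.*

**Proof** The first claim holds because $\Pi$ consists of a Poisson number of independent problems, with mean $2n$.

By Lemma 6, we may prove the second claim using any sequence of draws. Start from $U=\{g\}$ and add $\mathsf{draw}(1\text{ on }R(U))$ to $U$ in each of $2n$ steps. Except with probability $e^{-\Omega(n)}$, at least $n$ steps read a problem. If $\mathcal A(0)$ is given the first problem read in each such step, it always holds a subset of $U$.

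Suppose that a point drawn in step $t$ first entered $R(U)$ through a marker drawn in step $t'$, where $t'=0$ for $g$. Its height then rounds up to $t-t'$. Following these markers back to $g$ gives a trail of delay $t\le2n$. Thus every problem in the final $R(U)$ is solved by such a trail. ∎

**Proof (Theorems 1 and 2)** The resource bounds of Theorem 2 are in Lemma 5. For large $c_0$, the same lemma shows that a good run is not stopped early in Theorem 1. We may therefore ignore early stopping, at a cost of $1/n$ in expected failure. In $\mathcal B$, every marker added in a round is at most three sources away from a marker present at its start. This gives the bound $3\ell$.

Build $\Pi$ from the bracketed draws, the draws of $W$ and the draws of triggers, in order of occurrence. The intensities that contribute to $\Pi$ sum to $2n$ at every point. So the expected number of points of $\Pi$ that are atypical just before their draw is at most $2n\,\mathbf E\mu(B)\le1/n$. Assume that there are none.

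A point $y$ of $\Pi$ has been drawn as soon as $\psi_t(y)$ reaches its height. We use two facts.

*(I) At any time outside a batch, if $y_{i-1}$ is the goal or has been drawn, then $y_i$ has been drawn or lies in $R(U)$.* Indeed, $y_{i-1}$ belongs to $U$ or to a completed batch, so $y_i\in R(U)\cup Z$. Suppose that $y_i$ is undrawn and lies in $Z\setminus R(U)$. It is still typical, so (1) and Lemma 2(a) give $\psi_t(y_i)\ge2n$. This contradicts its being undrawn.

*(II) A point of $\Pi$ that lies in $R(U)$ when a round computes its frontier has been drawn by the end of that round.* It lies in this frontier or an earlier one, and the batches give each frontier total intensity $2n$.

By (I), (II) and induction, every trail of length at most $\ell$ has been drawn completely after $\ell$ rounds.

For $\mathcal B^+$, take a trail of delay at most $2n$, and call a point *high* if its height exceeds $m$. The trail has fewer than $2n/m$ high points. Suppose that a round begins with an initial segment of the trail drawn. Consider the points after this segment and before the next high point. Once the predecessor of such a point $y$ is drawn, (I) shows that $y$ is drawn or lies in $R(U)$. In the latter case it receives intensity 1 from each bracketed draw until its age is $m$. It is therefore drawn within $\lceil\mathrm{height}(y)\rceil\le m$ further bracketed draws.

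These waiting times sum to at most $2n$, so one bracketed loop draws all these points. By (I) and (II), the next high point, if any, is drawn by the end of the round. Hence $\lceil2n/m\rceil$ rounds draw the whole trail.

In both cases, every problem solved by one of the trails in question lies in the final $R(U)\cup Z$. Lemma 7 bounds the expected measure of this set from below, and (4) bounds the part of it outside $R(U)$. The exceptional events cost $O(1/n)$, which is absorbed because $k\ge1$. ∎

**Proof (Theorem 3)** Let $T$ be the number of problems the learner may read.

(a) Put $q=\lfloor n^2/(64\ln n)\rfloor$. Take two rooms of $q$ problems each, with $\mu$ uniform on their union. Join all pairs within each room, join $g$ to the first room, and join the rooms by a perfect matching. The family consists of all choices of matching.

Except with probability $e^{-\Omega(n)}$, the first $\lfloor n/2\rfloor$ problems include $n/8$ distinct members of the first room. The remaining problems miss all their partners with probability at most $\exp(-n^2/(32q))\le n^{-2}$. One matched pair completes the library, which gives the bounds on $k$, $a^*(n)$ and $a_2(n)$.

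Now choose the matching uniformly, and fix the training sequence and the learner's coins. Run the learner with every call between the rooms answered negatively. Each arrival makes at most $M$ new pairs available, so at most $TM$ distinct pairs are tested. With probability at least $1-TM/q$, none of them is matched. The true run is then identical, holds nothing from the second room, and has failure at least $(q-M)/(2q)\ge2/5$. Expected failure at most $1/4$ forces $TM\ge3q/8$.

(b) Take the path $g,x_1,\dots,x_\ell,z$. Give each $x_i$ probability $\theta=3\ln n/n$, and give $z$ the rest, which is at least $1/2$. All the $x_i$ occur among $n$ problems with probability at least $1-n^{-2}$. This gives the bounds on $k$ and $a_\ell(n)$.

The largest index that the learner has held can rise only by one at a time, with probability at most $\theta$ per problem. By Markov's inequality, it reaches $\ell$ with probability at most $T\theta/\ell$. Otherwise $z$ is unsolved. Hence $T\ge\ell/(2\theta)$.

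(c) For $i\le n$, join $g$ to $x_i$ and $x_i$ to $y_i$. Let $\mu(x_i)=(1-\eta)/n$ and $\mu(y_i)=\eta/n$. Taking $K=\emptyset$ gives $k\le1+\eta n\le2\eta n$. Algorithm $\mathcal A(0)$ misses a given $x_i$ with probability at most $e^{-1/2}$, so $a^*(n)\le0.61\eta$. Each marker solves at most one $y_i$, so a library of at most $n/10$ markers has failure at least $0.9\eta$. ∎

**Proof (Theorem 4)** A node-named jumping automaton on graphs (NNJAG) is a nonuniform automaton with pebbles on an $N$-node digraph. It sees the names of the pebbled nodes. In one step it changes state and either walks a pebble along an outgoing arc or jumps one pebble to another. Its space is $\log_2N$ per pebble plus the logarithm of its number of states. A probabilistic NNJAG is a distribution over deterministic ones.

Edmonds et al. [1999] prove that, for every fixed $\varepsilon>0$, a probabilistic NNJAG that decides directed reachability between two given nodes with bounded error in space $S=O(N^{1-\varepsilon})$ needs time $2^{\Omega(\log^2(N/S))}$.

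Let $n=N^3$ and $d=\lfloor n^\delta/3\rfloor$. Given a digraph $G$ with distinct nodes $g$ and $t$, let the problems be its $N$ nodes and its $N^2$ ordered pairs of nodes, uniformly distributed. Apart from reflexivity, the reductions are as follows:

- the pair $(u,u')$ reduces to $u$ if it is an arc of $G$;
- the node $u'$ reduces to every pair $(u,u')$;
- every problem reduces to $t$.

The family consists of the spaces for which $G$ has a path of at most $d$ arcs from $g$ to $t$. The nodes and arcs of such a path form a library of at most $2d+1\le n^\delta$ markers that solves everything. A block of $\lfloor n^{1-\delta}\rfloor$ problems misses a given marker with probability $\exp(-\Omega(N^{1/4}))$. So $\mathcal A(0)$ collects the markers in order with probability at least $1-1/n$, proving (i).

An NNJAG can simulate a learner as in (ii) on any $G$, stopping if it comes to hold $t$. Until then, by induction, every held node is reachable from $g$, and every held pair is an arc with a reachable tail. We keep a pebble on each held node and on the head of each held pair. The only calls whose answers depend on $G$ ask whether a pair reduces to its tail. If the pair is held, the answer is yes. Otherwise the pair is the current problem and its tail is held, and a spare pebble can inspect the arcs leaving the tail. The simulation thus costs $O(N)$ steps per training problem.

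A library without $t$ solves at most $N^{3/4}(N+1)=o(N^2)$ problems. So the simulation pebbles $t$ with probability at least $2/3$ when $t$ is within distance $d$ of $g$. It never does so when $t$ is unreachable.

To decide reachability in general, we use random landmarks as in Ullman and Yannakakis [1991]. Take the two given nodes and $\lceil3(N/d)\ln N\rceil$ random ones. If the given nodes are joined by a path, then with probability $1-o(1)$ consecutive landmarks on a fixed such path are at most $d$ arcs apart. Keep a pebble on each landmark reached. From each of them, run the simulation $O(\log N)$ times toward every other landmark.

This decides reachability with bounded error in time $N^{O(1)}T$, where $T$ is the number of problems the learner may read. We may assume $T\le N^{\log N}$, so that the counters need $O(\log^2N)$ bits. The space is then $O((N^{3/4}+N^{1-3\delta})\log^2N)$. The cited theorem gives $T=2^{\Omega_\delta(\log^2N)}$, proving (ii). ∎
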